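# A Square-Root Law for Adaptive Scheduling in Multi-Agent Stochastic Approximation under Markovian Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic approximation (SA) with $N$ agents that observe independent Markov chains. The schedule, which specifies when to update and with which agents and delayed messages, may depend on the data. We determine the cost of this dependence. Suppose that a causal rule updates at a constant rate and can produce at most $e^H$ schedules in $T$ iterations. Its squared error is then $\tilde O\big(W/(NT)+\min\{h,h^2\}/N\big)$, where $W$ is the mixing time plus the staleness and $h=WH/T$. The second term is attained. Thus about $\sqrt{T/W}$ data-dependent binary decisions are free. For every family of selection patterns, we show that consistency is guaranteed exactly when $H=o(T)$, and the rate $\tilde O(1/T)$ exactly when $H=\tilde O(\sqrt T)$. We also disprove the convergence theorem of the delay-adaptive algorithm `DASA`: for every $N$, it diverges exponentially on a three-state on-policy temporal difference problem with unit delays.

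## I. Introduction

Agents that sample independent Markov chains can solve a common SA problem $N$ times faster than one agent [4], [5], even when their messages suffer bounded delays [6]. These results fix the schedule of updates independently of the data. Adaptive methods do not. Cohen et al. [3] accept a delayed gradient only if the iterate has barely moved since it was computed. Adibi et al. [2] carried this idea to Markovian sampling. Dal Fabbro et al. [1] built on it the multi-agent algorithm `DASA`, for which they state an error of $\tilde O(\tau_{avg}\tau_{mix}/(NT))$.

With independent samples, a decision based on earlier samples cannot bias the next one. This is Doob's optional skipping principle [7], and it fails for Markov chains. We therefore ask: *how much may a schedule depend on Markovian data before the linear speedup, or convergence itself, is lost?*

To our knowledge, earlier work does not answer this question. The delay-adaptive methods of [8]–[10] use independent samples. Bias caused by sample-dependent delays [11] or heterogeneous objectives [12] arises without temporal correlation. The theory of controlled Markov noise [13] describes the limit of a given stationary rule. The closest general results are the Kamae–Weiss theorem [14], by which a fixed selection sequence of positive density preserves normality exactly when it has zero entropy, and the bounds of adaptive data analysis [15]. The former gives no rates. The latter charge a squared error proportional to $H$, and so tolerate only a logarithmic number of decisions.

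**Contributions:**

1. We prove a finite-time bound for nonlinear multi-agent SA under an arbitrary causal schedule (Theorem 1). Causality raises the number of free decisions from logarithmic to about $\sqrt{T/W}$.
2. We show that the cost of adaptivity in this bound is tight, and we prove a converse for every family of selection patterns (Theorem 2 and Corollary 1).
3. We show that Theorem 1 of [1] is false (Theorem 3). As a by-product of our bound, a gate that counts updates recovers the intended speedup, with $\tau_{avg}+\tau_{mix}$ in place of $\tau_{avg}\tau_{mix}$ (Corollary 2).

## II. Problem Setting and Selection Rules

We seek $\theta^*\in\mathbb R^m$ with $\bar g(\theta^*)=0$, where $\bar g(\theta)=\mathbb E_{o\sim\pi}[g(\theta,o)]$. Agent $i$ observes $o_{i,0},o_{i,1},\dots$, and $\mathcal F_k$ denotes the $\sigma$-field of all observations up to time $k$.

**Schedules.** At iteration $k\in\{0,\dots,T-1\}$ a decision $a_k$ is taken. It is either a *skip*, so that $\theta_{k+1}=\theta_k$, or an *update*. An update specifies a set $\mathcal I_k$ of at least $N/2$ agents and time stamps $0\le t_{i,k}\le k$, and performs

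$$\theta_{k+1}=\theta_k+\frac{\alpha}{|\mathcal I_k|}\sum_{i\in\mathcal I_k}g(\theta_{t_{i,k}},o_{i,t_{i,k}}).\tag{1}$$

The sequence $a=(a_0,\dots,a_{T-1})$ is a *schedule*. Let $U_k$ be the number of updates before iteration $k$. The schedule has *staleness at most $D$* if $U_k-U_{t_{i,k}}\le D$ for every message used. This puts no bound on the delays $k-t_{i,k}$. The schedule is *undelayed* if $t_{i,k}=k$ throughout.

**Rules.** A rule produces a random schedule $A$ from the observations and an independent seed. It is *causal* if $A_k$ uses observations only up to time $k$, and *predictable* if it uses them only up to time $k-1$. It has *entropy at most $H$* if $A$ always lies in a family $\mathcal A$ with $|\mathcal A|\le e^H$. The family may depend on the seed but not on the observations.

**Remark 1.** A rule may describe the server, the agents or the network. Delays that are independent of the data belong to the seed and contribute no entropy. Consulting an arbitrary yes/no test at most $S$ times contributes at most $S\log2$.

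**`DASA`.** The network supplies one time stamp $t_{i,k}$ per agent and iteration, with average delay $\tau_{avg}=\frac1{NT}\sum_{i,k}(k-t_{i,k})$. `DASA` [1] selects the agents whose distance $\|\theta_k-\theta_{t_{i,k}}\|$ is at most the median distance. It updates if that median is at most

$$\epsilon=\max\{\alpha^{3/2},\ \alpha/\sqrt{\lceil N/2\rceil}\}.$$

We write $\mathcal X_k=1$ for an update and $\mathcal X_k=0$ for a skip. Our results on `DASA` hold whether all tied agents are selected, or ties are broken by index to leave $\lceil N/2\rceil$ agents.

## III. Convergence Analysis

We work under the hypotheses used in [1].

**Assumption 1.** There is $\mu>0$ such that $\langle\theta-\theta^*,\bar g(\theta)\rangle\le-\mu\|\theta-\theta^*\|^2$ for all $\theta$.

**Assumption 2.** Each $g(\cdot,o)$ is $L$-Lipschitz and $\|g(\theta,o)\|\le L(\|\theta\|+\sigma)$, where $\sigma\ge\max\{1,\|\theta_0\|,\|\theta^*\|\}$.

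**Assumption 3.** The agents' observation processes are mutually independent. Each is a finite, irreducible and aperiodic Markov chain with stationary law $\pi$.

**Definition 1.** An integer $\tau_{mix}\ge1$ is a mixing time with tolerance $\eta\ge0$ if, for all $i$, $\theta$ and $t\ge s+\tau_{mix}$,

$$\|\mathbb E[g(\theta,o_{i,t})\mid o_{i,s}]-\bar g(\theta)\|\le\eta L(\|\theta\|+\sigma).$$

For a fixed problem, one can take $\tau_{mix}$ of order $\log(1/\eta)$. Write $\delta_k=\|\theta_k-\theta^*\|$ and

$$\kappa=L/\mu,\qquad W=\tau_{mix}+D,\qquad\lambda=\alpha\mu W.$$

The constants $c,C>0$ and those hidden in $O(\cdot)$ are universal. The notation $\tilde O$ also hides logarithms and problem constants.

**Theorem 1.** *Let Assumptions 1–3 hold. Run (1) under a causal rule with staleness at most $D$ and entropy at most $H$. For $\beta\in(0,1)$, put $\Lambda=\log(6T/\beta)$ and*

$$r^2=\kappa^2\sigma^2\left[\frac{\lambda}{N}\Big(\Lambda+\min\{H,\lambda H^2\}\Big)+\eta^2\right].\tag{2}$$

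*There is a universal $C_1$ such that, if $\alpha\le\mu/(C_1L^2W)$ and $r\le\sigma/C_1$, then with probability at least $1-\beta$,*

$$\delta_k^2\le O(\sigma^2)\,e^{-\alpha\mu U_k}+O(r^2)\qquad\text{for all }k\le T.$$

The next theorem gives two converses. Both use predictable rules and undelayed schedules, which cause no bias with independent samples. For a family $\mathcal A$, let $H_k$ be the logarithm of the number of its distinct prefixes of length $k$.

**Theorem 2.** *Fix $L\ge\mu>0$ and $\sigma\ge1$. The problems below satisfy Assumptions 1–3 with these constants, and have $\eta=0$.*

*(a) Let $N$ and $\tau_{mix}$ be even, $D=0$, $\lambda\le1$, $H\ge1$ and $T\ge1/(\alpha\mu)$. There are a problem and a predictable rule of entropy at most $H$ such that*

$$(\mathbb E\delta_T)^2\ge c\,\kappa^2\sigma^2\min\Big\{1,\ \frac\lambda N\min\{H,\lambda H^2\}\Big\}.$$

*(b) There is one problem with $\tau_{mix}=2$ for which the following holds. Let $\mathcal A$ be any family of undelayed schedules whose updates all use the same number $M$ of agents. Suppose that the agents are partitioned into groups of size $n$ that are always selected together. Let $1\le T_0<T$ and $\Delta=H_T-H_{T_0}>0$. Then some predictable rule with values in $\mathcal A$ satisfies, for all $\alpha$ and $\theta_0$,*

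$$\max_{T_0\le k\le T}\mathbb E\delta_k\ge c\,\kappa\sigma\,\frac{\sqrt n}{N}\cdot\frac{\Delta}{\big(T+\frac1{\alpha\mu}\big)\log\frac{eNT}{n\Delta}}.$$

In (b), one may always take $n=1$. The case $n=N$ is a gate that accepts or rejects all agents together.

Now fix $N$ and a family $\mathcal A$ of infinite undelayed schedules with $M$ agents per update. Suppose that $U_k\ge pk$ for some $p>0$ and all large $k$, uniformly over $\mathcal A$. For a given problem, define

$$\mathcal E_T=\inf_{0<\alpha\le1}\ \sup_{\text{causal rules in }\mathcal A}\ \max_{T/2\le k\le T}\mathbb E\min\{\delta_k^2,\sigma^2\}.$$

**Corollary 1.** *We have $\mathcal E_T\to0$ for every problem if and only if $H_T=o(T)$. For $0<\gamma\le1$, we have $\mathcal E_T=\tilde O(T^{-\gamma})$ for every problem if and only if $H_T=\tilde O(T^{1-\gamma/2})$.*

These converses concern the worst rule in a family. The next result concerns `DASA` itself.

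**Theorem 3.** *Fix any $N\ge1$ and let $t_{i,k}=\max\{k-1,0\}$. There are two problems satisfying Assumptions 1–3 such that the following hold for every $\alpha\in(0,1/8]$.*

*(a) The first is on-policy TD(0) with three states and one feature. From a suitable $\theta_0$ that does not depend on $\alpha$, with probability at least $0.9$, `DASA` satisfies*

$$\delta_k\ge\exp\Big(\frac{\alpha k}{1600N}\Big)\qquad\text{for all }k.$$

*The same is true for every threshold $\epsilon\in[0,\alpha]$.*

*(b) The second is mean estimation, with $L=\mu=1$. Here `DASA` satisfies $\limsup_k\mathbb E\delta_k\ge cN^{-3/2}$.*

Finally, consider the *counting gate*. It takes $\mathcal I_k=\{i:U_k-U_{t_{i,k}}\le\tau_{mix}\}$ and updates when $|\mathcal I_k|\ge N/2$. Thresholds on update counts are known from the i.i.d. literature [8], [10].

**Corollary 2.** *Let the delays be any fixed sequence, and let $T\ge\max\{3,32\tau_{avg}\}$. The counting gate satisfies Theorem 1 with $H=0$, $D=\tau_{mix}$ and*

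$$U_T\ge\frac{\tau_{mix}T}{32(\tau_{mix}+\tau_{avg})}.\tag{3}$$

*Suppose also that $\eta=1/(NT)$ and $T\ge C\kappa^2(\tau_{mix}+\tau_{avg})\log^2(NT)$. Then, for a suitable $\alpha$, the projection $\hat\theta$ of $\theta_T$ onto $\{\|\theta\|\le\sigma\}$ satisfies*

$$\mathbb E\|\hat\theta-\theta^*\|^2=O\left(\frac{\kappa^2\sigma^2(\tau_{mix}+\tau_{avg})\log^2(NT)}{NT}\right).$$

**Main Takeaways:**

*The square-root law.* Suppose that a constant fraction of the iterations are updates, and take $\alpha\mu$ of order $\log(NT)/T$. With $h=WH/T$, Theorem 1 gives

$$\delta_T^2=\tilde O\left(\frac W{NT}+\frac{\min\{h,h^2\}}N\right).$$

The linear speedup therefore survives any causal rule with $H=\tilde O(\sqrt{T/W})$. Theorem 2(a) matches the $H$-dependent term of (2) up to a constant whenever $D=O(\tau_{mix})$. Its iterates are bounded, so it also rules out a better bound with high probability.

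*What fails in `DASA`.* Theorem 1 of [1] asserts convergence to a ball whose radius vanishes with $\alpha$. Theorem 3 contradicts this. The proof in [1] writes a recursion for iterations with $\mathcal X_k=1$ and then applies the mixing bound as though this event were deterministic. However, $\mathcal X_k$ depends on the observations just before those being used. The gate alone causes the divergence: without it, Theorem 1 above applies to the same problem with $H=0$ and $D=1$. The case $N=1$ covers single-agent distance gates of the kind proposed in [2].

## IV. Proof of Theorem 1

We condition on the seed, so that $\mathcal A$ is fixed. Number the updates $j=0,1,\dots$, and let $x_j$ be the iterate after $j$ updates. Thus $\theta_k=x_{U_k}$. *Block $b$* consists of the updates $bW\le j<(b+1)W$, and starts at $z_b=x_{bW}$. Blocks at the end of the run may be incomplete or empty.

Put $\rho=1-\lambda/2$ and $\omega=\alpha LW$. The step-size condition gives

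$$\lambda\le\omega\le1/C_1,\qquad\omega^2\le\lambda/C_1.\tag{4}$$

No other constant below depends on $C_1$, which we take sufficiently large.

**Outline of the Analysis:** One block in advance, we forecast which samples the rule will use. On correctly forecast blocks, the noise agrees with a martingale difference. The halving argument from online learning [16] limits the number of wrong forecasts to $O(H)$. We take a union bound over $\mathcal A$ only on those blocks, where it bounds the total squared noise by $O(H+\Lambda)$ times the variance proxy. Cauchy–Schwarz multiplies these two factors, which produces $H^2$. A Lyapunov function with bounded gradient turns these estimates into an error bound.

**Auxiliary Lemmas.** Fix $a\in\mathcal A$ and $b\ge2$. Let $a^{(b)}$ be the prefix of $a$ that ends when block $b-2$ is completed. If that never happens, set $a^{(b)}=a$. Let $s_b(a)$ be the last iteration of this prefix, and let $\mathcal A_b(a)$ be the set of schedules in $\mathcal A$ that share it.

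The sets $\mathcal A_{b+2}(a')$ with $a'\in\mathcal A_b(a)$ partition $\mathcal A_b(a)$. Choose a *forecast* $\hat a$ in a largest cell, as a function of $b$ and $a^{(b)}$ only. Call $b$ a *surprise* if $a^{(b+2)}\ne\hat a^{(b+2)}$. Let $\mathcal S(a)$ be the set of surprises.

**Lemma 1.** *The set $\mathcal S(a)$ has at most $\log_2|\mathcal A|$ elements of each parity. In particular, $|\mathcal S(a)|\le3H$.*

*Proof.* At a surprise, the cell of $a$ differs from a largest cell, so $|\mathcal A_{b+2}(a)|\le|\mathcal A_b(a)|/2$. These sets decrease with $b$ and always contain $a$. ∎

Let $\mathcal B$ be the ball of radius $4\sigma$ around $\theta^*$, and let $\Pi$ be the projection onto it. It is used only in the analysis. A superscript $a$ refers to running (1) with the fixed schedule $a$ on the same observations.

For an update $j$ in block $b\ge2$, performed at iteration $k$, define

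$$e_j^a=\frac1{|\mathcal I_k|}\sum_{i\in\mathcal I_k}\Big(g(\Pi z^a_{b-1},o_{i,t_{i,k}})-\mathbb E\big[g(\Pi z^a_{b-1},o_{i,t_{i,k}})\mid\mathcal F_{s_b(a)}\big]\Big).$$

With sums taken over the updates of block $b$, set

$$Z_b^a=\frac1W\sum_je_j^a,\qquad Y_b^a=\frac1W\sum_j\|e_j^a\|,\qquad\hat Z_b^a=\mathbb E\big[Z_b^{\hat a}\mid\mathcal F_{s_{b+2}(a)}\big].$$

All three are $\mathcal F_{s_{b+2}(a)}$-measurable and depend on $a$ only through $a^{(b+2)}$. The last conditional expectation is needed because the forecast may finish block $b$ later than $a$ does. If $b\notin\mathcal S(a)$, then $\hat Z_b^a=Z_b^a$ and $Y_b^{\hat a}=Y_b^a$.

**Lemma 2.** *Each conditional expectation in the definition of $e_j^a$ is within $6\eta L\sigma$ of $\bar g(\Pi z_{b-1}^a)$. Moreover, there is $v=CL\sigma/\sqrt N$ such that*

$$\mathbb E\big[e^{X^2/v^2}\mid\mathcal F_{s_b(a)}\big]\le2\tag{5}$$

*for $X=Y_b^a$, for $X=\|\hat Z_b^a\|$, and for their average.*

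*Proof.* Write $s=s_b(a)$. A time stamp $t$ used in block $b$ satisfies

$$U_t\ge bW-D=(b-1)W+\tau_{mix}.$$

Since $U_{s+1}=(b-1)W$, we have $t>s+\tau_{mix}$. The point $\Pi z_{b-1}^a$ is $\mathcal F_s$-measurable and has norm at most $5\sigma$. Definition 1 gives the first claim.

Given $\mathcal F_s$, the vector $e_j^a$ is an average of at least $N/2$ independent centered vectors of norm at most $12L\sigma$. For $n$ independent centered vectors of norm at most $B$, Pinelis's inequality [18, Thm. 3.5] states that

$$\mathbb P\Big(\Big\|\sum_iX_i\Big\|\ge u\Big)\le2e^{-u^2/(2nB^2)}.$$

Integrating this tail proves (5) for $X=\|e_j^a\|$. The other cases follow from Jensen's inequality, using $\|Z_b^{\hat a}\|\le Y_b^{\hat a}$ and $s_b(\hat a)=s_b(a)$. ∎

From now on, quantities without a superscript refer to the realized schedule $A$. Define

$$\Phi(x)=\sqrt{\|x-\theta^*\|^2+r^2},\qquad\Phi_b=\Phi(z_b),\qquad u_b=\nabla\Phi(z_{b-1}),$$

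with $u_b=0$ if $z_{b-1}$ is never reached. The gradient consists of the first $m$ coordinates of the unit vector along $(x-\theta^*,r)$. Together with Assumption 1, this gives

$$\|\nabla\Phi\|\le1,\qquad\|\nabla\Phi(x)-\nabla\Phi(y)\|\le\frac{2\|x-y\|}{\Phi(y)},\qquad\langle\nabla\Phi(x),\bar g(x)\rangle\le-\mu(\Phi(x)-r).\tag{6}$$

The cost of a surprise is measured by

$$J_b=\alpha W\big(Y_b+\|\hat Z_b\|\big)\mathbf 1\{b\in\mathcal S\}.$$

**Lemma 3.** *With probability at least $1-\beta$, the following hold for all $2\le n\le T$:*

$$\text{(i)}\quad\alpha WY_n\le C\sqrt\lambda\,r+J_n,$$

$$\text{(ii)}\quad\alpha W\sum_{b=2}^n\rho^{n-b}\langle u_b,\hat Z_b\rangle\le Cr,$$

$$\text{(iii)}\quad\sum_{b=2}^n\rho^{n-b}J_b\le Cr.$$

*Proof.* We use throughout that $\alpha Wv=C\lambda\kappa\sigma/\sqrt N$.

By causality, the event $\{A^{(b)}=a^{(b)}\}$ belongs to $\mathcal F_{s_b(a)}$. Hence $S_b=s_b(A)$ is a stopping time, and both $u_b$ and the forecast $\hat A$ for block $b$ are $\mathcal F_{S_b}$-measurable. Splitting over the possible prefixes gives

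$$\mathbb E[Z_b^{\hat A}\mid\mathcal F_{S_b}]=0,\qquad\mathbb E\big[e^{(Y_b^{\hat A})^2/v^2}\mid\mathcal F_{S_b}\big]\le2,\qquad\hat Z_b=\mathbb E[Z_b^{\hat A}\mid\mathcal F_{S_{b+2}}].\tag{7}$$

(i) By (7) and Markov's inequality, $Y_b^{\hat A}\le v\sqrt\Lambda$ for all $b\le T$, except with probability $\beta/3$. Outside surprises, $Y_b=Y_b^{\hat A}$. At a surprise, $\alpha WY_b\le J_b$.

(ii) By (7), the variables $X_b=\langle u_b,\hat Z_b\rangle$ with $b$ of one parity are martingale differences. Jensen's inequality gives $\mathbb E[e^{X_b^2/v^2}\mid\mathcal F_{S_b}]\le2$. For a centered variable, this implies $\mathbb E[e^{tX_b}\mid\mathcal F_{S_b}]\le e^{Ct^2v^2}$ for all real $t$ [20, Prop. 2.5.2].

We have $\sum_{b\le n}\rho^{2(n-b)}\le2/\lambda$. Chernoff's bound, with a union bound over $n$ and the two parities, therefore gives

$$\sum_{b=2}^n\rho^{n-b}X_b\le Cv\sqrt{\Lambda/\lambda}$$

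for all $n$, except with probability $\beta/3$.

(iii) Fix $a$ and a parity. The set $\mathcal S(a)$ is deterministic. Let $V^a$ be the sum of $(Y_b^a+\|\hat Z_b^a\|)^2/(4v^2)$ over its elements of that parity. Iterating (5) and using Lemma 1,

$$\mathbb Ee^{V^a}\le2^{\log_2|\mathcal A|}\le e^H.$$

Thus $V^a\le2H+\log(6/\beta)$ for all $a$ and both parities, except with probability $\beta/3$. Apply this to $a=A$. Since

$$\sum_{b\in\mathcal S,\ b\le n}\rho^{2(n-b)}\le\min\{3H,2/\lambda\},$$

Cauchy–Schwarz yields

$$\Big(\sum_{b=2}^n\rho^{n-b}J_b\Big)^2\le\frac{C\kappa^2\sigma^2\lambda}{N}\min\{\lambda H,1\}(H+\Lambda)\le Cr^2.\qquad∎$$

The rest of the proof is deterministic, on the event of Lemma 3. Let $\ell_b$ be the sum of $\|x_{j+1}-x_j\|$ over block $b$, and put $d_b=\ell_{b-1}+\ell_b$.

During the first two blocks, induction shows that $\|x_j\|\le2\sigma$ and that each step has length at most $3\alpha L\sigma$. Hence $\ell_0,\ell_1\le3\omega\sigma$, and all iterates up to $z_2$ lie in $\mathcal B$. Define

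$$K_1=3\omega\sigma,\qquad K_b=\tfrac12K_{b-1}+2J_b\quad(b\ge2).$$

**Lemma 4.** *If $b\ge2$, the point $z_b$ is reached, and $z_1,\dots,z_{b-1}\in\mathcal B$, then*

$$d_b\le12\omega\Phi_b+C\sqrt\lambda\,r+5K_b.$$

*Proof.* Every iterate at which $g$ is evaluated in block $b$ lies within $d_b$ of $z_{b-1}$. By Lemma 2 and $\eta L\sigma\le\mu r$, each update $j$ of this block satisfies

$$\|x_{j+1}-x_j-\alpha\bar g(z_{b-1})-\alpha e_j\|\le\alpha Ld_b+6\alpha\mu r.\tag{8}$$

Also, $\|\bar g(z_{b-1})\|\le L(\Phi_b+\ell_{b-1})$. Summing the step lengths gives

$$\ell_b\le\omega(\Phi_b+2\ell_{b-1}+\ell_b)+\alpha WY_b+6\lambda r.$$

By Lemma 3(i), there is a universal $C_2$ such that

$$\ell_b\le2\omega\Phi_b+4\omega\ell_{b-1}+\tfrac12C_2\sqrt\lambda\,r+2J_b.\tag{9}$$

We prove by induction that

$$\ell_b\le4\omega\Phi_b+C_2\sqrt\lambda\,r+K_b.\tag{10}$$

This holds for $b=1$. Suppose that it holds for $b-1$. Using $\Phi_{b-1}\le\Phi_b+\ell_{b-1}$ and $\omega\le1/16$, we get

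$$\ell_{b-1}\le8\omega\Phi_b+2C_2\sqrt\lambda\,r+2K_{b-1}.\tag{11}$$

Substituting (11) into (9) proves (10). Finally, add (10) and (11), and use $K_{b-1}\le2K_b$. ∎

**Lemma 5.** *If, in addition, block $b$ is complete, then*

$$\Phi_{b+1}\le\rho\Phi_b+\alpha W\langle u_b,\hat Z_b\rangle+C(\lambda r+K_b).$$

*Proof.* On the segment from $z_b$ to $z_{b+1}$, comparison with $\nabla\Phi(z_b)$ through (6) gives $\|\nabla\Phi-u_b\|\le2\min\{1,d_b/\Phi_b\}$. Therefore

$$\Phi_{b+1}\le\Phi_b+\langle u_b,z_{b+1}-z_b\rangle+2\min\{d_b,d_b^2/\Phi_b\}.$$

Sum (8) over the block and apply (6). Since $\Phi_{b-1}\ge\Phi_b-d_b$, $\lambda\le\omega$ and $\alpha W\|Z_b-\hat Z_b\|\le J_b$, we obtain

$$\langle u_b,z_{b+1}-z_b\rangle\le-\lambda\Phi_b+\alpha W\langle u_b,\hat Z_b\rangle+J_b+2\omega d_b+7\lambda r.$$

If $0\le d\le P+Q$ with $P,Q\ge0$, then $\min\{d,d^2/\Phi_b\}\le4P^2/\Phi_b+2Q$, as one sees by separating the cases $Q\le P$ and $Q>P$. Apply this to Lemma 4 with $Q=5K_b$. Using $\Phi_b\ge r$ and $\omega\le\sqrt\lambda$ gives

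$$J_b+2\omega d_b+2\min\{d_b,d_b^2/\Phi_b\}\le C(\omega^2\Phi_b+\lambda r+K_b).$$

By (4), $C\omega^2\le\lambda/2$ for large $C_1$. ∎

**Conclusion of the proof.** Since $\rho\ge3/4$, we have $\sum_{i\ge0}(2\rho)^{-i}\le3$. The definition of $K_b$ and Lemma 3(iii) then give

$$\sum_{b=2}^n\rho^{n-b}K_b\le3\rho^{n-1}K_1+6\sum_{b=2}^n\rho^{n-b}J_b\le9\omega\sigma\rho^{n-1}+Cr.\tag{12}$$

Suppose that block $n\ge2$ is complete and $z_1,\dots,z_n\in\mathcal B$. Unroll Lemma 5, using (12), Lemma 3(ii) and $\Phi_2\le2\sigma+6\omega\sigma+r$. For large $C_1$,

$$\Phi_{n+1}\le\rho^{n-1}(2\sigma+C\omega\sigma)+Cr\le3\sigma\rho^{n-1}+Cr\le4\sigma.$$

Hence $z_{n+1}\in\mathcal B$, and by induction this bound holds at every block boundary.

For any $k$, put $n=\lfloor U_k/W\rfloor$. If $n\le1$, then $\delta_k\le4\sigma$ and $\alpha\mu U_k\le1$, which suffices. Otherwise, (10) and (12) give

$$\delta_k\le\Phi_n+\ell_n\le C(\sigma\rho^n+r)\le C\big(\sigma e^{-\alpha\mu U_k/2}+r\big).$$

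Squaring proves Theorem 1. ∎

## V. Proofs of the Remaining Results

### A. Proof of Theorem 2

Let $\xi_{i,t}$ be independent uniform signs. Both problems are scalar, with

$$g(\theta,o)=-\mu\theta+L\sigma f(o),$$

where $|f|\le1$ and $f$ has stationary mean zero. Thus $\theta^*=0$.

Khintchine's inequality [19] states that $\mathbb E|\sum_ic_i\xi_i|\ge(\sum_ic_i^2/2)^{1/2}$. Conditioning on absolute values, it implies for i.i.d. symmetric $X_i$ that

$$\mathbb E|X_1+\dots+X_n|\ge\sqrt{n/2}\ \mathbb E|X_1|.\tag{13}$$

*Part (a).* Write $\tau_{mix}=2w$ and let $o_{i,t}=(\xi_{i,t},\dots,\xi_{i,t+2w-1})$. This chain mixes exactly in $2w$ steps. Let $f(o)$ be the sign of the sum of the entries, with $\operatorname{sign}0=0$, and take $\theta_0=0$. Set

$$B=\min\{\lfloor H\rfloor,\lfloor1/\lambda\rfloor\},\qquad G=\min\{\lfloor H/B\rfloor,N/2\}.$$

Arrange the agents in ordered pairs. Divide the pairs into $G$ groups, each with at least $N/(4G)$ pairs. Split the last $Bw\le T/2$ iterations into $B$ periods of length $w$. The rule always updates. Before these periods, it selects the first member of every pair.

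Consider a period starting at iteration $k$. The $w$ signs $\xi_{i,k+w-1},\dots,\xi_{i,k+2w-2}$ occur in $o_{i,k-1}$ and in every observation of agent $i$ during the period. Let $\phi_i$ be the conditional mean of $f$ given these signs. By symmetry, it is the same for every observation in the period. Bessel's inequality and (13) give

$$\mathbb E|\phi_i|\ge\mathbb E\phi_i^2\ge w\left(\frac{\mathbb E|\xi_{i,1}+\dots+\xi_{i,2w}|}{2w}\right)^2\ge\frac14.$$

Throughout the period, select in each group either all first members or all second members, whichever have the larger sum of $\phi_i$. This rule is predictable and produces at most $2^{BG}\le e^H$ schedules.

In a group of $n$ pairs, the expected selected sum is half the expected absolute difference of the two sums. By (13), it is at least $\sqrt n/8$. So in every iteration of every period, the average of $f$ over the selected agents has mean at least $\frac18\sqrt{G/N}$. The recursion is linear, and $\alpha\mu Bw=\lambda B/2\le1/2$. Therefore

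$$\mathbb E\theta_T\ge\frac{\kappa\sigma}8\sqrt{\frac GN}\Big(1-(1-\alpha\mu)^{Bw}\Big)\ge\frac{\kappa\sigma\lambda B}{32}\sqrt{\frac GN}.$$

If $\lambda H\le1$, then $B\ge H/2$ and $G\ge1$. Otherwise, $\lambda B\ge1/2$ and $G\ge\min\{\lambda H,N\}/2$. Both cases give the claim.

*Part (b).* Let $o_{i,t}=(\xi_{i,t},\xi_{i,t+1})$ and $f(o_{i,t})=\xi_{i,t}$. View a schedule as $R=NT/n$ binary decisions, ordered by iteration and then by group. Let $Q$ be the uniform law on $\mathcal A$. Draw the decisions before iteration $T_0$ from $Q$, ignoring the data.

For each later decision, let $q$ be the conditional probability under $Q$ of selecting the group, given the earlier decisions. Let $X$ be the sum of the group's current signs $\xi_{i,k}$, which are visible at time $k-1$. Select the group when $X$ lies in the upper $q$-quantile of its law, randomizing at atoms. Each $X$ is independent of the earlier decisions. Hence the schedule has law $Q$, and in particular lies in $\mathcal A$.

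The conditional mean of $X\mathbf 1\{\text{selected}\}$ is a concave function of $q$. It vanishes at $q=0$ and $q=1$, and equals $\mathbb E|X|/2$ at $q=1/2$. By (13), it is at least $\sqrt{n/2}\,\min\{q,1-q\}$.

Let $P$ be the sum of $\mathbb E\min\{q,1-q\}$ over the decisions from $T_0$ onward. By the chain rule, their conditional entropies sum to at least $H_T-H_{T_0}=\Delta$. Binary entropy at $x$ is at most $x\log(e/x)$, so Jensen's inequality gives $\Delta\le P\log(eR/P)$. Since $\log y\le y/2$,

$$\frac\Delta P\le\log\frac{eR}\Delta+\frac\Delta{2P},\qquad\text{so}\qquad P\ge\frac{\Delta}{2\log(eR/\Delta)}.$$

With $\mathcal I_k$ empty at a skip, the recursion reads

$$\theta_{k+1}-\theta_k+\alpha\mu\mathcal X_k\theta_k=\frac{\alpha L\sigma}M\sum_{i\in\mathcal I_k}\xi_{i,k}.$$

Summing over $T_0\le k<T$ and taking expectations gives

$$(2+\alpha\mu T)\max_{T_0\le k\le T}\mathbb E|\theta_k|\ge\frac{\alpha L\sigma}N\sqrt{n/2}\,P.$$

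This proves (b). ∎

### B. Proof of Theorem 3

Let $p=1/(200N)$. Every agent starts in state $0$ of the following chain on $\{0,1,2\}$. From $0$, it moves to $1$ with probability $p$ and otherwise stays. From $1$ it moves to $2$, and from $2$ it moves to $0$. The chain is irreducible and aperiodic, with $\pi_1=\pi_2=p/(1+2p)$.

All delays are equal, so `DASA` always selects the same $n\le N$ agents. For $k\ge1$, it updates exactly when $|\theta_k-\theta_{k-1}|\le\epsilon$.

Let $\nu_t$ count the selected agents in state $1$ at time $t$, with $\nu_t=0$ for $t\le0$. Then $\nu_{t-1}$ counts those in state $2$. Put $\chi_t=\mathbf 1\{\nu_{t-1}=\nu_{t-2}=0\}$. An agent cannot return to state $1$ within two steps, so in stationarity

$$\mathbb E\nu_t=n\pi_1,\qquad\mathbb E[\nu_t(1-\chi_t)]\le\mathbb E[\nu_t(\nu_{t-1}+\nu_{t-2})]\le2n^2\pi_1^2\le\frac{n\pi_1}{100}.\tag{14}$$

*Part (a).* Give state $s$ the feature $s$, with zero rewards and discount factor $3/4$. The TD(0) directions in states $0,1,2$ are

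$$0,\qquad\theta/2,\qquad-4\theta.$$

The assumptions hold with $\theta^*=0$, $\mu=7\pi_1/2$ and $L=4$. The expanding transition from feature $1$ to feature $2$ comes from the off-policy example in [17]. Here the sampling is on-policy, but each expanding step closes the gate on the contracting step that follows it.

Define

$$c_t=\frac{\nu_t/2-4\nu_{t-1}}n,\qquad y_{-1}=0,\qquad y_t=c_t\mathbf 1\{y_{t-1}=0\}.$$

A nonzero $y_t$ has magnitude at least $1/(2N)$. As long as the iterates exceed $2N$, every nonzero move is therefore longer than $\alpha\ge\epsilon$. The gate is then open exactly when $\theta_k=\theta_{k-1}$, and induction gives

$$\theta_{k+1}=(1+\alpha y_{k-1})\theta_k.\tag{15}$$

We claim that

$$ny_t\ge\tfrac12\nu_t\chi_t-4\nu_{t-1}(1-\chi_{t-1}).\tag{16}$$

There are three cases.

- If $\nu_{t-1}=0$, then $y_t\ge0$. If also $\chi_t=1$, then $c_{t-1}=y_{t-1}=0$, so $ny_t=\nu_t/2$.
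- If $\nu_{t-1}>0$ and $\chi_{t-1}=1$, the first case at time $t-1$ gives $y_{t-1}>0$. Hence $y_t=0$.
- Otherwise, (16) is the trivial bound $ny_t\ge-4\nu_{t-1}$.

At most one term on the right of (16) is nonzero. We have $\log(1+x)\ge x/2$ on $[0,1]$ and $\log(1+x)\ge2x$ on $[-1/2,0]$. Hence, for $\alpha\le1/8$,

$$\log(1+\alpha y_t)\ge\alpha V_t,\qquad V_t=\frac{\frac14\nu_t\chi_t-8\nu_{t-1}(1-\chi_{t-1})}n.$$

The process $V_t$ does not depend on $\alpha$ or $\epsilon$. By (14), its stationary mean is at least $(0.99/4-0.08)\pi_1>p/7$. The ergodic theorem for the product chain therefore gives a constant $K\ge0$, depending only on $N$, such that with probability at least $0.9$,

$$\sum_{t=0}^{k-2}V_t\ge\frac{pk}8-K\qquad\text{for all }k\ge0.$$

Take $\theta_0=\sigma=3Ne^{K/8}$. On this event, induction shows that (15) holds for all $k$ and that $\theta_k\ge3Ne^{\alpha pk/8}$. This proves (a).

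The theorem in [1] is stated for times with $\mathcal X_T=1$. On our event, $\mathcal X_T=1$ whenever $c_{T-2}=0$, and $\mathbb P(c_{T-2}=0)\ge1-2Np=0.99$. So $\mathbb E[\delta_T^2\mid\mathcal X_T=1]$ diverges as well.

*Part (b).* Let $g(\theta,s)=-\theta+3Nf(s)$, where $f$ takes the values $0,1,-1$ in states $0,1,2$. Take $\theta_0=\theta^*=0$ and $\sigma=3N$. Now put $c_t=(\nu_t-\nu_{t-1})/n$ and $y_t=\mathcal X_{t+1}c_t$, so that

$$\theta_{t+2}-\theta_{t+1}=\alpha(3Ny_t-\mathcal X_{t+1}\theta_t).\tag{17}$$

`DASA`'s threshold satisfies $N^{-1/2}\le\epsilon/\alpha\le1$. If $|\theta_t|\le N^{-1/2}$, then (17) shows that $\mathcal X_{t+2}=\mathbf 1\{y_t=0\}$. Whenever $|\theta_{t-1}|$ and $|\theta_{t-2}|$ are both at most $N^{-1/2}$, the three cases above therefore give

$$ny_t\ge\nu_t\chi_t-\nu_{t-1}(1-\chi_{t-1}).$$

Both sides always lie in $[-n,n]$. Let $E=\limsup_k\mathbb E|\theta_k|$, which we may assume finite. Markov's inequality and (14) give

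$$\liminf_t\mathbb Ey_t\ge0.98\pi_1-4\sqrt N\,E.$$

Averaging (17) over time gives $3N\liminf_t\mathbb Ey_t\le E$. Hence $E\ge0.98\pi_1/(5\sqrt N)\ge cN^{-3/2}$. ∎

### C. Proofs of the Corollaries

*Corollary 1, sufficiency.* Suppose that $H_T=o(T)$. Fix a small $\eta>0$ and a large $K$, and apply Theorem 1 with $\alpha=K/(\mu pT)$ and $\beta=1/T$. Both $\lambda\Lambda$ and $\lambda H_T$ tend to zero, so

$$\limsup_T\mathcal E_T\le C\sigma^2\big(e^{-K/2}+\kappa^2\eta^2\big).$$

Let $K\to\infty$ and $\eta\to0$. For the rates, take $\eta=\beta=1/T$ and $\alpha=2\log T/(\mu pT)$. Then $\lambda=\tilde O(1/T)$, and $H_T=\tilde O(T^{1-\gamma/2})$ gives $\mathcal E_T=\tilde O(T^{-\gamma})$.

*Corollary 1, necessity.* Use the problem of Theorem 2(b) with $L=\mu=\sigma=\theta_0=1$. Its iterates stay in $[-1,1]$. If $\alpha\le1/(4T)$, they stay at or above $1/2$. Otherwise, apply Theorem 2(b) with $n=1$ and $T_0=\lceil T/2\rceil$. With $x=(H_T-H_{\lceil T/2\rceil})/(NT)$, the two cases give, whenever $x>0$,

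$$\sqrt{\mathcal E_T}\ge c\,\frac{x}{\log(e/x)}.$$

Thus $\mathcal E_T\to0$ forces $H_T-H_{\lceil T/2\rceil}=o(T)$. Likewise, $\mathcal E_T=\tilde O(T^{-\gamma})$ forces this difference to be $\tilde O(T^{1-\gamma/2})$. Summing over successive halvings of $T$ gives the same bounds for $H_T$. ∎

*Corollary 2.* The counting gate reads only time stamps, so $H=0$. Divide the iterations into epochs according to the value of $\lfloor U_k/D\rfloor$. There are at most $U_T/D+1$ epochs, and any message stamped within the current epoch passes the staleness test.

At the $j$-th skip of an epoch, more than $N/2$ agents therefore have delay at least $j$. An epoch with $d$ skips contributes at least $Nd^2/4$ to the total delay. By Cauchy–Schwarz,

$$(T-U_T)^2\le4T\tau_{avg}(U_T/D+1).$$

Since $T\ge32\tau_{avg}$, either $U_T\ge T/2$ or $32\tau_{avg}U_T\ge DT$. Both cases imply (3).

Now apply Theorem 1 with

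$$\beta=\frac1{NT},\qquad\alpha=\frac{32(\tau_{mix}+\tau_{avg})\log(NT)}{\mu\tau_{mix}T}.$$

Its conditions follow from the assumed lower bound on $T$. The final projection does not increase the error, and the failure event contributes at most $4\sigma^2\beta$. ∎

## VI. Conclusion and Future Work

Under Markovian sampling, a causal scheduler may take about $\sqrt{T/W}$ data-dependent binary decisions and keep the linear speedup. Larger budgets can slow convergence, and a linear budget can prevent it. The distance gate of `DASA` can turn a stable on-policy recursion into a divergent one.

Our converses concern recursion (1), and Theorem 2(b) loses a logarithmic factor. It remains open to find the exact cost of each family at each mixing time, and to determine how much of this cost an estimator that knows the selection rule can remove.

## References

[1] N. Dal Fabbro, A. Adibi, H. V. Poor, S. R. Kulkarni, A. Mitra, and G. J. Pappas, "DASA: Delay-adaptive multi-agent stochastic approximation," arXiv:2403.17247, 2024.

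[2] A. Adibi, N. Dal Fabbro, L. Schenato, S. Kulkarni, H. V. Poor, G. J. Pappas, H. Hassani, and A. Mitra, "Stochastic approximation with delayed updates: Finite-time rates under Markovian sampling," *AISTATS*, 2024.

[3] A. Cohen, A. Daniely, Y. Drori, T. Koren, and M. Schain, "Asynchronous stochastic optimization robust to arbitrary delays," *NeurIPS*, 2021.

[4] S. Khodadadian, P. Sharma, G. Joshi, and S. T. Maguluri, "Federated reinforcement learning: Linear speedup under Markovian sampling," *ICML*, 2022.

[5] H. Tian, I. Ch. Paschalidis, and A. Olshevsky, "One-shot averaging for distributed TD(λ) under Markov sampling," arXiv:2403.08896, 2024.

[6] N. Dal Fabbro, A. Adibi, A. Mitra, and G. J. Pappas, "Finite-time analysis of asynchronous multi-agent TD learning," arXiv:2407.20441, 2024.

[7] J. L. Doob, "Note on probability," *Annals of Mathematics*, vol. 37, 1936.

[8] A. Koloskova, S. U. Stich, and M. Jaggi, "Sharper convergence guarantees for asynchronous SGD for distributed and federated learning," *NeurIPS*, 2022.

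[9] A. Attia, O. Gaash, and T. Koren, "Faster stochastic optimization with arbitrary delays via asynchronous mini-batching," arXiv:2408.07503, 2024.

[10] A. Maranjyan, A. Tyurin, and P. Richtárik, "Ringmaster ASGD: The first asynchronous SGD with optimal time complexity," *ICML*, 2025.

[11] T. Dahan, R. Reshef, S. Goldstein, and K. Y. Levy, "Bringing order to asynchronous SGD: Towards optimality under data-dependent delays with momentum," arXiv:2605.02043, 2026.

[12] A. Mahran, A. Maranjyan, and P. Richtárik, "Rescaled asynchronous SGD: Optimal distributed optimization under data and system heterogeneity," arXiv:2605.13434, 2026.

[13] V. S. Borkar, *Stochastic Approximation: A Dynamical Systems Viewpoint*. Springer, 2009.

[14] T. Kamae, "Subsequences of normal sequences," *Israel Journal of Mathematics*, vol. 16, 1973.

[15] D. Russo and J. Zou, "Controlling bias in adaptive data analysis using information theory," *AISTATS*, 2016.

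[16] N. Littlestone, "Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm," *Machine Learning*, vol. 2, 1988.

[17] J. N. Tsitsiklis and B. Van Roy, "An analysis of temporal-difference learning with function approximation," *IEEE Transactions on Automatic Control*, vol. 42, 1997.

[18] I. Pinelis, "Optimum bounds for the distributions of martingales in Banach spaces," *Annals of Probability*, vol. 22, 1994.

[19] S. J. Szarek, "On the best constants in the Khinchin inequality," *Studia Mathematica*, vol. 58, 1976.

[20] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.
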